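# Approximation Trade-Offs for the Arbitrary-Optimum Notion in Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well one Pareto-optimal solution of a problem with a fixed number $k\ge2$ of objectives can be approximated, given an algorithm with ratio $\alpha>1$ for weighted sums or for the whole Pareto set. We ask for which vectors $b$ the ratio $\alpha^{b_i}$ in the $i$-th objective can be guaranteed for every problem. All necessity statements assume $\mathrm P\ne\mathrm{NP}$.

For weighted sums of minimized objectives, $b$ can be guaranteed for all $\alpha$, up to a factor $1+\varepsilon$, if and only if $\sum_i 1/b_i\le1$.

For Pareto sets and rational ratios, we characterize the possible vectors by the absence of certain finite point sets. If $b_k=1$, the exact condition is $\sum_{i<k}1/(b_i-1)\le1$. In general, $\sum_i1/b_i\le1$ is sufficient and $\sum_i1/b_i\le1+O(1/\sqrt{\min_i b_i})$ is necessary. Up to a factor $1+\varepsilon$, the same vectors describe the reductions to the dominating-solution notion. This answers a question of Glaßer, Reitwießner, Schmitz, and Witek.

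For rational exponents, these vectors also describe exactly the polylogarithmic ratios that are possible for one optimum of $k$-objective set cover.

## 1 Introduction

A planner who has to balance cost, time, and risk will eventually carry out a single plan. If nothing is known about the planner's preferences, then any Pareto-optimal plan will do. If such a plan is hard to compute, one asks for a plan that is, in every objective, almost as good as one and the same Pareto optimum.

Glaßer, Reitwießner, Schmitz, and Witek [GRSW10] formalize this task as the *approximate arbitrary-optimum notion* $\mathrm A^\sigma$. They compare it with approximating the whole Pareto set ($\mathrm E^\alpha$), approximately meeting a cost vector ($\mathrm D^\alpha$), and approximating weighted sums ($\mathrm W^\delta$). The task looks easy, since every approximate Pareto set contains a correct answer. The difficulty is to tell which of its elements is one.

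For two objectives, $\mathrm A^{(\alpha_1^2,\alpha_2)}$ reduces to $\mathrm D^\alpha$ [GRSW10, Theorem 5.2]. So one objective keeps its ratio, and the other one pays with the exponent 2. The case of more objectives is left open there, as are lower bounds for this implication. We address both questions by studying which exponent vectors $b$ permit the ratio $(\alpha_1^{b_1},\dots,\alpha_k^{b_k})$.

The related work known to us concerns other tasks. Papadimitriou and Yannakakis [PY00] show that $\mathrm E^\alpha$ and $\mathrm D^\alpha$ are equivalent up to a factor $1+\varepsilon$. Bazgan et al. determine how well weighted sums approximate the whole Pareto set [BRTV22], and in how many objectives a small approximate Pareto set can be exact [BHR+23]. Mittal and Schulz [MS13] and Büsing et al. [BGMS17] select a single solution from an approximate Pareto set. Their guarantees refer to a scalar function such as a product or a norm. Our algorithms build on this idea and use weighted products. Our main concern is the lower bounds, which show how far any selection method can go. We obtain the following results (see Table 1).

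*Weighted Sums* (Section 4): For minimization problems, the exponents $b$ can be guaranteed for all $\delta>1$, up to a factor $1+\varepsilon$, exactly if $\sum_i1/b_i\le1$, unless $\mathrm P=\mathrm{NP}$. The lower bound uses ratios $\delta$ close to 1.

*Approximate Pareto Sets* (Section 5): For rational ratios we prove a dichotomy. Either an explicit selection rule works for every problem, or there is a problem for which $\mathrm E^\alpha$ is polynomial-time solvable and $\mathrm A^{\alpha^b}$ is NP-hard. We locate the boundary exactly if one objective keeps its ratio, and asymptotically if all exponents are large. In every case we locate it up to an absolute constant factor in the exponents. We also extend the reduction of [GRSW10] to $k$ objectives without losing a factor $1+\varepsilon$.

*Set Cover* (Section 6): The hard problems above are artificial, but the same trade-off occurs in set cover on $n$ elements. For example, consider three objectives and rational $b_1,b_2\ge1$. Unless $\mathrm P=\mathrm{NP}$, one optimum can be approximated within $(O(\log^{b_1}n),O(\log^{b_2}n),O(\log n))$ exactly if $1/(b_1-1)+1/(b_2-1)\le1$. So this task has infinitely many incomparable best exponent vectors.

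| Given | Exponents | Sufficient | Necessary if $\mathrm P\neq\mathrm{NP}$ | Ref. |
|---|---|---|---|---|
| $\mathrm W^\delta$ | arbitrary | $\sum_i1/b_i\le1$ | the same | Thm. 4.1 |
| $\mathrm E^\alpha$ | $b_k=1$ | $\sum_{i<k}1/(b_i-1)\le1$ | the same | Thm. 5.5 |
| $\mathrm E^\alpha$ | arbitrary | $\sum_i1/b_i\le1$ | $\sum_i1/b_i<(1+2/\lfloor\sqrt{\min_ib_i}\rfloor)^2$ | Thm. 5.8 |

Table 1: Exponent vectors that can be guaranteed for every problem. The first row refers to minimization and to a guarantee for all $\delta>1$, up to a factor $1+\varepsilon$. The other rows hold for each fixed rational $\alpha$ with all $\alpha_i>1$.

## 2 Preliminaries

We use the framework of [GRSW10]. Throughout, $k\ge2$ is fixed. Inequalities, products, and powers of vectors are taken component-wise, and a number stands for the corresponding constant vector. So $\alpha^b=(\alpha_1^{b_1},\dots,\alpha_k^{b_k})$, and $w+1$ adds 1 to each component of $w$. The $i$-th unit vector is $e_i$. An *exponent vector* is an element of $[1,\infty)^k$. We let $0\in\mathbb N$ and $1/0=\infty$.

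A *$k$-objective problem* $\mathcal O$ assigns to each instance $x$ a set $S^x$ of solutions, which have polynomial length and can be recognized in polynomial time. Each solution $s$ has a polynomial-time computable value $f(s)\in\mathbb N^k$. Each objective is either minimized or maximized. In a *minimization problem* all are minimized.

For $\alpha\ge1$ we write $s\overset\alpha\leftarrow t$ if $f_i(s)\le\alpha_if_i(t)$ for all minimized objectives and $\alpha_if_i(s)\ge f_i(t)$ for all maximized ones. We omit $\alpha=1$, and we allow cost vectors in place of solutions. A solution $t$ is *optimal* if $s\leftarrow t$ implies $f(s)=f(t)$. For every solution $w$ there is an optimal $t$ with $t\leftarrow w$. We consider four notions.

- $\mathrm A^\sigma$-$\mathcal O$: Given $x$, find an $s\in S^x$ with $s\overset\sigma\leftarrow t$ for some optimal $t$, or report $S^x=\emptyset$.
- $\mathrm E^\alpha$-$\mathcal O$: Given $x$, find a set $S'\subseteq S^x$ that contains for each $t\in S^x$ some $s\overset\alpha\leftarrow t$.
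- $\mathrm D^\alpha$-$\mathcal O$: Given $x$ and $c\in\mathbb N^k$, find an $s\in S^x$ with $s\overset\alpha\leftarrow c$, or report that no solution satisfies $s\leftarrow c$.
- $\mathrm W^\delta$-$\mathcal O$ (for minimization problems): Given $x$ and $\omega\in\mathbb N^k$, minimize $\sum_i\omega_if_i(s)$ within the factor $\delta$, or report $S^x=\emptyset$.

A polynomial-time Turing reduction ($\le^{\mathrm p}_{\mathrm T}$) has to work for every choice of correct oracle answers. A notion is NP-*hard* if SAT reduces to it. We need the following known implications.

**Theorem 2.1** ([PY00]; [GRSW10, Theorems 5.1 and 5.2, Corollary 5.6])**.** *Let all ratios be rational and let $\varepsilon>0$.*

1. *If $\mathrm E^\alpha$-$\mathcal O$ is polynomial-time solvable, then so are $\mathrm D^\alpha$-$\mathcal O$ and, for minimization problems, $\mathrm W^{\max_i\alpha_i}$-$\mathcal O$.*
2. *$\mathrm E^{(1+\varepsilon)\alpha}$-$\mathcal O$ can be solved in polynomial time with an oracle for $\mathrm D^\alpha$-$\mathcal O$.*
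3. *For minimization problems, $\mathrm D^{k\delta}$-$\mathcal O\le^{\mathrm p}_{\mathrm T}\mathrm W^\delta$-$\mathcal O$.*

Zeros and maximized objectives can be removed as follows. Let $1/\eta$ be an integer larger than all ratios under consideration. The *normalized value* of $s$ in objective $i$ is $s_i=\max\{f_i(s),\eta\}$ if this objective is minimized, and $s_i=1/\max\{f_i(s),\eta\}$ otherwise. For $1\le\alpha<1/\eta$ we then have $s\overset\alpha\leftarrow t$ if and only if $s\le\alpha t$.

Moreover, for a positive rational vector $c$, one query to $\mathrm D^\alpha$-$\mathcal O$ either yields a solution $s\le\alpha c$ or shows that there is no solution $s\le c$. For a minimized objective we use the bound $\lfloor c_i\rfloor$, except that $c_i<\eta$ gives the negative answer at once. For a maximized objective we use the bound 0 if $c_i\ge1/\eta$, and $\lceil1/c_i\rceil$ otherwise.

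## 3 NP-Hardness from Finite Sets of Values

An answer to $\mathrm A^\sigma$-$\mathcal O$ does not identify the optimum that it approximates, so it carries little information. In this section we show that very little is enough for NP-hardness. The first lemma is the pruning argument known from p-selective and membership comparable sets [Sel79, Ogi95, BKS95, AA96].

**Lemma 3.1.** *Let $m\ge1$ be a constant. Suppose that a polynomial-time algorithm with oracle $\mathcal F$, on input of any $m$ Boolean formulas, does one of the following.*

1. *It reports correctly that one of the formulas is satisfiable.*
2. *It names a formula that is not the only satisfiable one among them (it may be unsatisfiable).*

*Then $\mathcal F$ is* NP-*hard.*

*Proof.* To decide a formula $\varphi$, we maintain a list that contains a satisfiable formula if and only if $\varphi$ is satisfiable. Initially it consists of $\varphi$. For each variable in turn, we replace every formula by its two restrictions. While the list has more than $m$ entries, we apply the algorithm to $m$ of them. In the first case we accept, and in the second case we delete the named entry. This preserves the invariant. In the end, at most $m$ formulas without variables remain, and we evaluate them. □

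**Lemma 3.2.** *Let $\sigma\ge1$ and let $V,H\subseteq\mathbb N^k$ be finite and nonempty. Suppose that for all $w,l\in V$ there is an $h\in H$ with $h\le w$ and $l\not\le\sigma h$. Then there is a minimization problem $\mathcal O$ with the following properties.*

1. *For every instance, all values lie in $V\cup H$, and each $v\in V$ is a solution with value $v$.*
2. *$\mathrm A^\sigma$-$\mathcal O$ is* NP-*hard.*

*Proof.* For $l\in V$ let $H_l=\{h\in H\mid l\not\le\sigma h\}$. An instance is a tuple $(\varphi_l)_{l\in V}$ of formulas. Its solutions are the elements of $V$ and all triples $(l,h,a)$ where $h\in H_l$ and $a$ is a satisfying assignment of $\varphi_l$. Such a triple has the value $h$.

We apply Lemma 3.1. If $\mathrm A^\sigma$-$\mathcal O$ returns a triple, then some formula is satisfiable. If it returns $l\in V$, then we name $\varphi_l$. Assume that $\varphi_l$ is the only satisfiable formula. Then the set of values is $V\cup H_l$, and for every $w\in V$ there is an $h\in H_l$ with $h\le w$. So all optimal values lie in $H_l$. Hence $l$ is not a correct answer, which is a contradiction. □

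## 4 Trade-Offs for Weighted Sums

We determine the exponents with which single-objective approximations carry over to one Pareto optimum.

**Theorem 4.1.** *Let $b$ be an exponent vector.*

1. *If $\sum_i1/b_i\le1$, then $\mathrm A^{(1+\varepsilon)\delta^b}$-$\mathcal O\le^{\mathrm p}_{\mathrm T}\mathrm W^\delta$-$\mathcal O$ for all minimization problems $\mathcal O$, all $\delta\ge1$, and all $\varepsilon>0$.*
2. *If $\sum_i1/b_i>1$, then for every rational $\delta>1$ that is sufficiently close to 1 there are an $\varepsilon>0$ and a minimization problem $\mathcal O$ such that $\mathrm W^\delta$-$\mathcal O$ is polynomial-time solvable and $\mathrm A^{(1+\varepsilon)\delta^b}$-$\mathcal O$ is* NP-*hard.*

Weighted sums see only the convex hull of the values. For the lower bound we therefore construct points that are far apart, while their convex hull offers a large improvement of some component near each of them. We use harmonic numbers and average over exchanges, similar to the analysis of proportional approval voting [ABC+17].

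**Lemma 4.2.** *If $\sum_i1/b_i>1$, then there is a finite nonempty $L\subseteq\mathbb Q^k$ such that for all $w,l\in L$ some rational point $p$ in the convex hull of $L$ satisfies $p\le w+1$ and $l\not\le p+b-1$.*

*Proof.* Choose integers $Q\ge1$ with $Q+k<(Q+1)\sum_i1/b_i$ and $R\ge Q\max_ib_i$. For $a\in\mathbb N^k$ with $\sum_ia_i=Q$ define $x(a)$ by
$$x(a)_i=-R\sum_{r=1}^{a_i}\frac1r .$$
Let $L$ be the set of these points, and let $w=x(a)$ and $l=x(a')$.

If $a'\ne a$, then $a_i'<a_i$ for some $i$. Hence $l_i-w_i\ge R/Q>b_i-1$, and we take $p=w$.

Now let $a'=a$. Since $\sum_i(a_i+1)=Q+k$, there is an $i$ with $a_i+1<(Q+1)/b_i$. Let
$$p=w+\sum_{j\ne i,\ a_j\ge1}\frac{a_j}R\,\bigl(x(a+e_i-e_j)-w\bigr).$$
The coefficients sum to at most $Q/R\le1$, so $p$ lies in the convex hull of $L$. We have
$$x(a+e_i-e_j)-w=\frac R{a_j}\,e_j-\frac R{a_i+1}\,e_i .$$
Therefore $p_j\le w_j+1$ for $j\ne i$, and
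$$l_i-p_i=w_i-p_i=\frac{Q-a_i}{a_i+1}=\frac{Q+1}{a_i+1}-1>b_i-1.\qquad\square$$

*Proof of Theorem 4.1.* 1. We minimize a weighted product by means of a grid of weights, as used in [DY08, BRTV22]. By increasing $b$ slightly and decreasing $\varepsilon$, we may assume that $b$ is rational. Choose rationals $\lambda_i\ge1/b_i$ with sum 1. Let $\tau>1$ and $\eta>0$ be rational constants to be fixed below, and put $g_i=f_i+\eta$ and $G=\prod_ig_i^{\lambda_i}$. A $\delta$-approximation for a weighted sum of the $f_i$ is also one for the same sum of the $g_i$.

Consider all vectors $c$ whose components have the form $\eta\tau^m$ with $m\in\mathbb N$, up to an exponential bound on the $g_i$. There are polynomially many. For each we call $\mathrm W^\delta$-$\mathcal O$ with weights proportional to $\lambda_i/c_i$. Unless $S^x=\emptyset$, we return an answer $s$ with minimal $G(s)$.

Let $t$ be optimal with $t\leftarrow s$. Some $c$ satisfies $c\le g(t)\le\tau c$. Let $s'$ be the answer for this $c$. The inequality of arithmetic and geometric means gives
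$$\frac{G(s)}{G(t)}\le\frac{G(s')}{G(t)}\le\sum_i\lambda_i\frac{g_i(s')}{c_i}\le\delta\sum_i\lambda_i\frac{g_i(t)}{c_i}\le\delta\tau .$$
All quotients $g_i(s)/g_i(t)$ are at least 1, so $g_i(s)\le(\delta\tau)^{b_i}g_i(t)$ for all $i$. Choose $\tau$ and $\eta$ such that $\eta(\delta\tau)^{b_i}<1$ and $(1+\eta)\tau^{b_i}\le1+\varepsilon$ for all $i$. Then $f_i(t)=0$ implies $f_i(s)=0$, and $f_i(t)\ge1$ implies $f_i(s)\le(1+\varepsilon)\delta^{b_i}f_i(t)$.

2. Take $L$ from Lemma 4.2, translated such that all components are at least 1. Let $P$ consist of one point $p$ for each pair $(w,l)$. Write $\delta=1+1/N$ and define
$$V=\{K(N+w)\mid w\in L\},\qquad H=\{K(N+p-1)\mid p\in P\},$$
where $K$ is a common denominator.

Let $p$ belong to $(w,l)$. Then $N+p-1\le N+w$, and $l_i-p_i+1>b_i$ for some $i$. As $N\to\infty$,
$$\frac{N+l_i}{N+p_i-1}=1+\frac{l_i-p_i+1}N+O(N^{-2}),\qquad\delta^{b_i}=1+\frac{b_i}N+O(N^{-2}).$$
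There are finitely many pairs. So for every sufficiently large $N$ there is an $\varepsilon>0$ such that Lemma 3.2 applies with $\sigma=(1+\varepsilon)\delta^b$.

To solve $\mathrm W^\delta$-$\mathcal O$, we return the element of $V$ with the smallest weighted sum. For every $p\in P$, convexity shows that this sum is at most that of $K(N+p)$. Since $p\ge1$, we have $K(N+p)\le\delta K(N+p-1)$. So the answer is correct. □

Part 2 does not extend to all $\delta$. By Theorem 2.1, $\mathrm W^\delta$ yields $\mathrm D^{k\delta}$, and for large $\delta$ the factor $k$ hardly affects the exponents. We will see that $\mathrm D^\alpha$ permits the exponents $(k,\dots,k,1)$, whose reciprocals sum to more than 1.

## 5 Trade-Offs for Approximate Pareto Sets

We first reduce the question to one about finite point sets. We then treat the case where one objective keeps its ratio, followed by the general case. Finally, we return to the dominating-solution notion.

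### 5.1 Admissible Exponents

The points in the next definition should be read as logarithms of values to the base $\alpha$.

**Definition 5.1.** *A finite nonempty set $L\subseteq\mathbb R^k$ is an* obstruction *for the exponent vector $b$ if for all $w,l\in L$ there is a $p\in L$ with*
$$p\le w+1\qquad\text{and}\qquad l\not\le p+b-1 .$$
*If there is no obstruction for $b$, then $b$ is* admissible.

If an obstruction exists, then there is one in $\frac1q\mathbb N^k$ for some integer $q\ge1$. To see this, translate $L$ into the nonnegative orthant and round all components down to multiples of $1/q$. This preserves the inequalities $p\le w+1$. For large $q$ it also preserves the finitely many strict inequalities $l_i>p_i+b_i-1$.

**Theorem 5.2.** *Let $b$ be an exponent vector and let $\alpha\in\mathbb Q^k$ with all $\alpha_i>1$.*

1. *Let $b$ be admissible and let $\sigma\ge\alpha^b$ be rational. If $\mathrm E^\alpha$-$\mathcal O$ is polynomial-time solvable, then so is $\mathrm A^\sigma$-$\mathcal O$.*
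2. *If $b$ is not admissible, then there are an $\varepsilon>0$ and a minimization problem $\mathcal O$ such that $\mathrm E^\alpha$-$\mathcal O$ is polynomial-time solvable and $\mathrm A^{(1+\varepsilon)\alpha^b}$-$\mathcal O$ is* NP-*hard.*

*Proof.* 1. We use normalized values. Compute an answer $S'$ to $\mathrm E^\alpha$-$\mathcal O$. If it is empty, then $S^x=\emptyset$. Otherwise, try all pairs $w,l\in S'$ to find one such that
$$p\le\alpha w\ \Longrightarrow\ \alpha l\le\sigma p\qquad\text{for all }p\in S'.$$
Such a pair exists, because the points $(\log_{\alpha_i}s_i)_{i\le k}$ for $s\in S'$ do not form an obstruction. We return $l$.

Let $t$ be optimal with $t\le w$. There is a $p\in S'$ with $p\le\alpha t\le\alpha w$. Hence $\alpha l\le\sigma p\le\sigma\alpha t$, that is, $l\le\sigma t$.

2. Let $L\subseteq\frac1q\mathbb N^k$ be an obstruction. Choose a rational vector $\beta>1$ such that $\gamma=\beta^q\le\alpha$ is close to $\alpha$. Let
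$$V=\{K\gamma^p\mid p\in L\},\qquad H=\{K\gamma^{p-1}\mid p\in L\},$$
where $K$ is a common denominator. For $w,l\in L$ take $p$ as in Definition 5.1. Then $\gamma^{p-1}\le\gamma^w$, and $l_i-p_i+1>b_i$ for some $i$. If $\gamma$ is close enough to $\alpha$ and $\varepsilon$ is small enough, then $\gamma_i^{\,l_i-p_i+1}>(1+\varepsilon)\alpha_i^{b_i}$ in each of these finitely many cases. So Lemma 3.2 applies. Since $\gamma\le\alpha$, the set $V$ solves $\mathrm E^\alpha$-$\mathcal O$ for every instance. □

**Corollary 5.3.** *Assume $\mathrm P\ne\mathrm{NP}$ and let $\alpha$ be as above. Then $b$ is admissible if and only if $\mathrm A^{(1+\varepsilon)\alpha^b}$-$\mathcal O\le^{\mathrm p}_{\mathrm T}\mathrm D^\alpha$-$\mathcal O$ for all $k$-objective problems $\mathcal O$ and all $\varepsilon>0$.*

*Proof.* If $b$ is admissible, use Theorem 2.1.2 to solve $\mathrm E^{\alpha'}$-$\mathcal O$ for a rational $\alpha'$ slightly above $\alpha$. Then select as in Theorem 5.2.1, with a rational $\sigma$ between $(\alpha')^b$ and $(1+\varepsilon)\alpha^b$. The converse follows from Theorems 5.2.2 and 2.1.1. □

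### 5.2 One Objective without Loss

**Lemma 5.4.** *If $\sum_{i\ne j}1/(b_i-1)\le1$ for some $j$, then $b$ is admissible.*

*Proof.* Let $d=b-1$ and let $L$ be finite and nonempty. Choose $w\in L$ that minimizes $\Phi(x)=\sum_{i\ne j}x_i/d_i$. Among the points of $L$ that are at most $w+1$, let $l$ have the smallest $j$-th component.

Let $p\in L$ with $p\le w+1$. Then $l_j\le p_j$. For $i\ne j$,
$$\frac{w_i+1-p_i}{d_i}\le\sum_{r\ne j}\frac{w_r+1-p_r}{d_r}=\Phi(w)-\Phi(p)+\sum_{r\ne j}\frac1{d_r}\le1 .$$
So $l_i\le w_i+1\le p_i+d_i$. Hence $L$ is not an obstruction. □

If one objective has to keep its ratio, then this rule is the best possible.

**Theorem 5.5.** *An exponent vector $b$ with $b_k=1$ is admissible if and only if $\sum_{i<k}1/(b_i-1)\le1$.*

*Proof.* One direction is Lemma 5.4. Let $n=k-1$ and assume that the sum exceeds 1. Then there are positive rationals $\rho_i<1/(b_i-1)$, for $i\le n$, with sum 1. Write $\rho_i=q_i/Q$ with positive integers. So $\sum_iq_i=Q$ and $Q/q_i>b_i-1$. Define
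$$U=\Bigl\{u\in\mathbb N^n\Bigm|(n-1)Q\le\sum_iu_i\le nQ\Bigr\},\qquad x(u)=\Bigl(\frac{u_1}{q_1},\dots,\frac{u_n}{q_n},\,-\frac{\max_iu_i}{nQ}\Bigr).$$
We show that $L=\{x(u)\mid u\in U\}$ is an obstruction.

Let $w=x(u)$ and $l=x(v)$. Choose $u'\in\mathbb N^n$ with $u'\le u$ and sum $(n-1)Q$, and put $y=u'+(q_1,\dots,q_n)$. Then $y$ has the sum $nQ$. Hence $y\in U$ and $M:=\max_iy_i\ge Q$. Every $z\in U$ with $z\le y$ satisfies $x(z)\le w+1$. For the first $n$ components this follows from $z_i\le u_i+q_i$, and the last component always lies in $[-1,0]$.

If $\max_iv_i<M$, take $p=x(y)$. Then $l_k>p_k=p_k+b_k-1$.

Otherwise $v_i\ge M$ for some $i$. Obtain $z$ from $y$ by replacing $y_i$ with $\min\{y_i,M-Q\}\ge0$. Since $y_i\le M$, the sum decreases by at most $Q$, and so $z\in U$. For $p=x(z)$ we get $l_i-p_i\ge Q/q_i>b_i-1$. □

### 5.3 Loss in All Objectives

The last construction stores information in small differences of the $k$-th component, which is useless once $b_k$ is large. We now let groups of objectives take turns instead. In each step one member of the current group is reset to 0, and all other components may grow by 1. The schedule never allows a whole group to be small at the same time.

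**Lemma 5.6.** *Let $G_1,\dots,G_r\subseteq\{1,\dots,k\}$ be disjoint and nonempty, and let $T_1,\dots,T_r$ be positive integers with $b_i<T_g+1$ for all $i\in G_g$. Suppose that there is a sequence $c_1,c_2,\dots\in\{1,\dots,r\}$ in which, for every $g$, any $T_g$ consecutive terms contain fewer than $\#G_g$ occurrences of $g$. Then $b$ is not admissible.*

*Proof.* Let $T=\max_gT_g$. A *history* is a sequence $(i_1,\dots,i_t)$ with $t\ge0$ and $i_s\in G_{c_s}$ for all $s$. The *age* of an objective $i$ is $\min\{T,t-s\}$ if $s$ is the last position of $i$, and it is $T$ if $i$ does not occur. Let $L\subseteq\{0,\dots,T\}^k$ be the set of age vectors of all histories.

Let $w,l\in L$. Fix a history for $w$, let $t$ be its length, and let $g=c_{t+1}$. Fix also a history for $l$. Fewer than $\#G_g$ of its last $T_g$ entries (all entries, if it is shorter) belong to $G_g$. So some $i\in G_g$ satisfies $l_i\ge T_g$.

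Append this $i$ to the history for $w$, and let $p$ be the resulting age vector. Then $p\le w+1$ and $p_i=0$, and hence $l_i-p_i\ge T_g>b_i-1$. So $L$ is an obstruction. □

A single group with $j$ members and $T_1=j-1$ gives a first restriction.

**Corollary 5.7.** *If $b$ is admissible, then its $j$-th smallest component is at least $j$.*

Together with Lemma 5.4 this settles $k=2$, where $b$ is admissible exactly if $\max\{b_1,b_2\}\ge2$. For many objectives the corollary is far from the truth. It allows $b=(1,2,\dots,k)$, whereas the next theorem shows that the demands of objectives with very different exponents add up.

**Theorem 5.8.** *Let $b$ be an exponent vector and $m_0=\lfloor\sqrt{\min_ib_i}\rfloor$.*

1. *If $\sum_i1/b_i\le1$, then $b$ is admissible.*
2. *If $b$ is admissible, then $\sum_i1/b_i<(1+2/m_0)^2\le9$.*

*Proof.* 1. Let $b_j$ be the smallest component. It exceeds 1, because $k\ge2$. Lemma 5.4 applies, since
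$$\sum_{i\ne j}\frac1{b_i-1}=\sum_{i\ne j}\frac{1/b_i}{1-1/b_i}\le\frac{\sum_{i\ne j}1/b_i}{1-1/b_j}\le1 .$$

2. We use the following theorem of Tijdeman [Tij80]. For nonnegative $\rho_1,\dots,\rho_r$ with sum 1 there is an infinite sequence over $\{1,\dots,r\}$ such that, for all $t$ and $g$, the number of occurrences of $g$ among the first $t$ terms differs from $t\rho_g$ by less than 1.

For $m\ge m_0$ let $G_m=\{i\mid m^2\le b_i<(m+1)^2\}$, $n_m=\#G_m$, and $T_m=m(m+2)$. So $b_i<T_m+1$ for $i\in G_m$. We claim that
$$\sum_{m:\ n_m\ge3}\frac{n_m-2}{T_m}<1 .$$
Otherwise there are nonnegative $\rho_m\le(n_m-2)/T_m$ with sum 1, where $m$ ranges over the groups with $n_m\ge3$. In Tijdeman's sequence, any $T_m$ consecutive terms contain fewer than $\rho_mT_m+2\le n_m$ occurrences of $m$. By Lemma 5.6, $b$ would not be admissible.

The claim implies
$$\sum_{m\ge m_0}\frac{n_m}{T_m}<1+\sum_{m\ge m_0}\frac2{m(m+2)}=1+\frac1{m_0}+\frac1{m_0+1}<1+\frac2{m_0}.$$
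Finally, each $i\in G_m$ satisfies $1/b_i\le1/m^2\le(1+2/m_0)/T_m$. □

So if any method guarantees the exponents $b$ for all problems and $\mathrm P\ne\mathrm{NP}$, then the rule of Lemma 5.4 guarantees the exponents $(1+2/m_0)^2\,b$. This factor does not depend on $k$, and it tends to 1 as the exponents grow.

For example, suppose that the objectives are ordered by importance and that the $i$-th exponent may depend only on $i$. Then $b_i=Ci\log^2(i+1)$ is admissible for all $k$ if $C$ is a suitable constant. In contrast, $b_i=Ci\log(i+1)$ fails for every constant $C$ once $k$ is large. By Theorem 2.1.1, the lower bounds of this section also hold for $\mathrm W^\delta$ with any rational $\delta>1$.

*Further research:* For $k\ge3$ and $\min_ib_i>1$ we have no closed formula for admissibility. In particular, we do not know whether the condition of Lemma 5.4 is always necessary.

### 5.4 Exact Reductions to the Dominating-Solution Notion

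Corollary 5.3 loses a factor $1+\varepsilon$, while the two-objective reduction of [GRSW10] does not. For integer exponents we can avoid this loss, even on the boundary of Theorem 5.5. The idea is to run one binary search on a whole lattice of queries.

**Theorem 5.9.** *Let $\alpha\in\mathbb Q^k$ with all $\alpha_i>1$. Let $b$ be an integer exponent vector with $b_k=1$ and $\sum_{i<k}1/(b_i-1)\le1$. Then $\mathrm A^{\alpha^b}$-$\mathcal O\le^{\mathrm p}_{\mathrm T}\mathrm D^\alpha$-$\mathcal O$ for every $k$-objective problem $\mathcal O$.*

*Proof.* Let $n=k-1$, $d=b-1$, and $\sigma=\alpha^b$. We use normalized values. Compute an integer $U$ of polynomial length that bounds their numerators and denominators. So all values lie in $[1/U,U]$. The quotients $l_i/(\sigma_it_i)$ for solutions $l,t$ have denominators of size $O(U^2)$. Hence we can compute a rational $\varepsilon>0$ of polynomial length such that $l\le(1+\varepsilon)\sigma t$ implies $l\le\sigma t$. The query $(U,\dots,U)$ tells whether $S^x=\emptyset$, so we assume that solutions exist.

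In the first phase, vectors refer to the first $n$ objectives, and all queries use the bound $U$ for the last one. Choose a polynomially bounded $M$ with $\alpha_i^M>U^2$ for all $i$, and let
$$\Gamma=\Bigl\{\lambda\in\mathbb Z^n\Bigm|\sum_i\lambda_i/d_i\le0\Bigr\},\qquad\Lambda=\{\lambda\in\Gamma\mid\lambda\ge-M\}.$$
The vectors in $\Lambda$ have polynomially bounded components, so there are polynomially many. Call $c\in(0,U]^n$ *empty* if there are no $\lambda\in\Gamma$ and no solution $t$ with $t\le c\alpha^\lambda$. Decreasing components preserves emptiness.

To *test* $c$, we query $c\alpha^\lambda$ for all $\lambda\in\Lambda$. The test succeeds if some query returns a solution. If it fails, then $c$ is empty, because for $\lambda\in\Gamma\setminus\Lambda$ some component of $c\alpha^\lambda$ is below $1/U$. For the same reason, there is a rational $c_{\min}>0$ of polynomial length such that $c$ is empty whenever one of its components equals $c_{\min}$.

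Start with $c=(U,\dots,U)$, whose test succeeds. For $i=1,\dots,n$, perform a binary search for $c_i$ in $[c_{\min},U]$ with the other components fixed. Keep the lower end empty and the upper end successful. Stop when their quotient is at most $1+\varepsilon$, and set $c_i$ to the upper end. This takes polynomially many tests. The final $c$ has a successful test, and dividing any one of its components by $1+\varepsilon$ makes it empty.

The successful test gives a $\lambda\in\Lambda$ and a solution $w\le z:=c\alpha^{\lambda+1}$. By the hypothesis on $b$, we have $\lambda+1-d_ie_i\in\Gamma$ for every $i\le n$. So emptiness shows that every solution $t\le z$ satisfies
$$z_i<(1+\varepsilon)\,\alpha_i^{d_i}\,t_i\qquad\text{for all }i\le n.\tag{$*$}$$

In the second phase we perform a binary search over $h\in[1/(2U),U]$ with the queries $(z,h)$. No solution meets the bounds at the lower end, and the query at the upper end returns a solution because of $w$. We obtain an $h$ and a solution $l\le\alpha\cdot(z,h)$ such that no solution is at most $(z,h/(1+\varepsilon))$. We return $l$.

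Let $t$ be optimal with $t\leftarrow w$. Then $t\le z$ in the first $n$ objectives, and hence $h<(1+\varepsilon)t_k$. Together with $(*)$ this gives $l\le(1+\varepsilon)\sigma t$, and therefore $l\le\sigma t$. □

**Corollary 5.10.** *For $\alpha$ as above and every $k$-objective problem $\mathcal O$,*
$$\mathrm A^{(\alpha_1^k,\dots,\alpha_{k-1}^k,\alpha_k)}\text{-}\mathcal O\ \le^{\mathrm p}_{\mathrm T}\ \mathrm D^\alpha\text{-}\mathcal O .$$
*Unless $\mathrm P=\mathrm{NP}$, this fails for some $\mathcal O$ as soon as a single one of the exponents $k$ is decreased.*

*Proof.* Combine Theorems 5.9 and 5.5 with Corollary 5.3. □

## 6 Multi-Objective Set Cover

We show that admissibility describes the approximability of a standard problem. An instance of the minimization problem $k$-SC consists of a universe with $n\ge2$ elements and a list of subsets, each labeled with a vector from $\mathbb N^k$. The solutions are the covers, and the value of a cover is the sum of its labels. In this section ratios may depend on $n$, and logarithms have the base 2.

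We use two known results. First, the greedy algorithm approximates weighted set cover within $1+\ln n$ [Chv79]. Second, there are a constant $c>0$ and a polynomial-time algorithm that maps each formula $\psi$ to a set system that has a cover, together with an integer $B\ge1$, such that the following holds [RS97, DS14]. If $\psi$ is satisfiable, then some cover has at most $B$ sets. Otherwise every cover has more than $cB\log|\psi|$ sets.

**Theorem 6.1.** *Let $b$ be a rational exponent vector.*

1. *If $b$ is admissible, then $\mathrm A^{C(\log n)^b}$-$k$-SC is polynomial-time solvable for some constant $C$.*
2. *Otherwise $\mathrm A^{C(\log n)^b}$-$k$-SC is* NP-*hard for every constant $C\ge1$.*

*Proof.* 1. The algorithms behind Theorems 2.1.2, 2.1.3, and 5.2.1 remain polynomial if the ratios are integers of polynomial length that are computed from the instance. So the greedy algorithm yields $\mathrm E^\alpha$ for an integer $\alpha=O(\log n)$ with $\alpha\ge2$. We then select a solution with $\sigma_i=\lceil\alpha^{b_i}\rceil$.

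2. Let $L\subseteq\frac1q\mathbb N^k$ be an obstruction, and put $P_l=\{p\in L\mid l\not\le p+b-1\}$ for $l\in L$. Note that $l\notin P_l$. Since $L$ is finite, there is a $\mu>0$ such that for all $l\in L$ and $p\in P_l$ some $i$ satisfies $l_i+1-p_i\ge b_i+\mu$.

We apply Lemma 3.1 to formulas $(\varphi_l)_{l\in L}$. Let $m$ be their total length plus a sufficiently large constant. For $p\in L$ let $\psi_p$ be the disjunction of all $\varphi_l$ with $p\in P_l$, padded to length at least $m$. Map $\psi_p$ to a set system with universe $U_p$ and bound $B_p$. Put
$$B=\prod_{p\in L}B_p,\qquad\gamma=\bigl\lfloor(c\log m)^{1/q}\bigr\rfloor^q .$$

Our instance has the universe $\prod_{p\in L}U_p$, whose size is $n\le m^{O(1)}$. For every $p$ and every set $X$ of the $p$-th system, it contains the set $\{u\mid u_p\in X\}$ with the label $(B/B_p)\gamma^p\in\mathbb N^k$. A selection of sets is a cover if and only if it includes a cover of some $U_p$. Indeed, if it leaves an element of every $U_p$ uncovered, then it misses the tuple of these elements.

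Let $v(p)$ be the value of a smallest cover taken from the $p$-th system alone. Every optimal value is one of the $v(p)$. If $\psi_p$ is satisfiable, then $v(p)\le B\gamma^p$. Otherwise $v(p)>B\gamma^{p+1}$ in every component.

The oracle returns a cover $s$. We find an $l$ such that $s$ includes a cover of $U_l$, and we name $\varphi_l$. Assume that $\varphi_l$ is the only satisfiable formula. Then $\psi_p$ is satisfiable exactly for $p\in P_l$. In particular, $f(s)>B\gamma^{l+1}$.

For every $w\in L\setminus P_l$ there is a $p\in P_l$ with $p\le w+1$, which gives $v(p)\le B\gamma^{w+1}<v(w)$. So every optimal solution $t$ has a value $v(p)$ with $p\in P_l$. For some $i$ it follows that
$$\frac{f_i(s)}{f_i(t)}>\gamma^{\,l_i+1-p_i}\ge\gamma^{\,b_i+\mu}>C(\log n)^{b_i}.$$
The last inequality holds because $\gamma=\Theta(\log m)$, $\log n=O(\log m)$, and $m$ is large. Hence $s$ is not a correct answer, which is a contradiction. □

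With Theorem 5.5 we obtain an explicit trade-off.

**Corollary 6.2.** *Assume $\mathrm P\ne\mathrm{NP}$ and let $b_1,\dots,b_{k-1}\ge1$ be rational. One optimum of $k$-SC can be approximated in polynomial time within*
$$\bigl(O(\log^{b_1}n),\dots,O(\log^{b_{k-1}}n),\,O(\log n)\bigr)$$
*if and only if $\sum_{i<k}1/(b_i-1)\le1$.*

*Further research:* The proof uses that set cover can express a choice between several instances. We do not see how to express such a choice in vertex cover or in the traveling salesman problem with repetitions. For these problems, exponents better than the general ones may be possible.
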